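# Escape Times and Phase Selection in Large Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a large asymmetric random neural network stays in one of two coexisting macroscopic states. The network runs in discrete time, with frozen Gaussian connectivity, Gaussian noise and a smooth, bounded, odd, increasing activation. Its mean-field variance map is assumed to be bistable. For typical connectivity and every initial state in a well, including states that depend on the connectivity, the escape time is exponentially large in the number $N$ of neurons and is asymptotically exponentially distributed. Call a well shallow if an explicit one-dimensional action $B$ lies below a threshold independent of $N$. For a shallow well the escape time is $\exp(NB+o(N))$. If the well with the smaller action is shallow, the invariant measure concentrates on the other one. This locates a first-order phase transition near the onset of bistability. An example shows that the formula can fail for deep wells.

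## 1 Introduction

We study the asymmetric random neural network

$$X^j_{t+1}=\sum_{k=1}^N J^{jk}\lambda(X^k_t)+\sigma\xi^j_{t+1},\qquad 1\le j\le N,\tag{1}$$

over times exponential in $N$. The connections $J^{jk}$ are independent centered Gaussians of variance $1/N$, drawn once. The $\xi^j_t$ are independent standard Gaussians. This is the discrete-time form [15] of the network of Sompolinsky, Crisanti and Sommers [20]. Over bounded times, and from initial states independent of $J$, its activity $Q_t=\sigma^2+N^{-1}\sum_j\lambda(X^j_t)^2$ follows a deterministic recursion $Q_{t+1}\approx V(Q_t)$. If $\lambda$ has a threshold, $V$ can have two stable fixed points, one quiet and one active. Mean-field theory does not say how long either lasts, or which one the network finally prefers.

MacLaurin, Silverstein and Vilanova [13] ask whether a random network escapes from a well that it has entered. They point out that the question forces one to consider initial conditions that depend on $J$. In continuous time, they find the limit over bounded times for a class of such initial conditions satisfying an annealing assumption.

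Two obstacles separate such results from an escape time. First, the available large deviation principles average over $J$. The average may be dominated by exponentially rare matrices, which a single network never gets to try. Second, over an exponentially long time the network visits states about which nothing is known in advance.

The averaged large deviation principle goes back to Ben Arous and Guionnet [3], and in discrete time to Moynot and Samuelides [16]. Arnese and Hu [1] obtained quantitative quenched estimates on bounded time intervals. Dembo and Subag [8] treated disorder-dependent initial conditions for spherical spin glasses. Van Meegen, Kühn and Helias [21] used the averaged rate function, non-rigorously, to study fluctuation-induced transitions between mean-field solutions. For reversible disordered dynamics there are sharp escape times with random fields [5], and exponential bounds for spin glasses [4]. Those arguments use a Gibbs measure, which (1) does not have. We know of no earlier determination of an escape exponent for a network such as (1).

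Our overall scheme is that of Freidlin–Wentzell theory [11, 17]. The main contributions are as follows, all for odd activations and a bistable $V$.

- The escape time from a well of any depth is asymptotically exponential, on a scale exponentially large in $N$. The initial state in the well may depend on $J$ arbitrarily.
- For shallow wells we find the exact exponent for a typical frozen $J$. It is the action of the network whose connections are redrawn at every step.
- When the well of smaller action is shallow, we identify the mean-field solution selected by the invariant measure.
- We show that some restriction on the depth is necessary.

We do not treat continuous time, and we do not determine the exponent of deep wells.

*Notation.* For $u,v\in\mathbb R^N$, write $\langle u,v\rangle=N^{-1}\sum_ju^jv^j$ and $|u|=\langle u,u\rangle^{1/2}$. Functions and products of vectors act coordinatewise. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The centered Gaussian law of covariance $\Sigma$ is $\gamma_\Sigma$, its density is $\varphi_\Sigma$, and $Z$ is a standard normal variable. Relative entropy is $\mathcal R(\cdot\|\cdot)$, and $d_W$ is the quadratic Wasserstein distance. For $X\in(\mathbb R^N)^d$, the empirical measure is $\hat\mu(X)=N^{-1}\sum_j\delta_{X^j}\in\mathcal P(\mathbb R^d)$.

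The symbols $P_x,E_x$ refer to the noise, with $J$ fixed and $X_0=x$. The average over $J$ is $\mathbb E$, and "w.h.p." means with probability tending to one over $J$. Constants $c,C$ depend only on $\lambda$ and $\sigma$ unless indicated.

## 2 Outline of Model and Main Results

### 2.1 Assumptions

**Assumption A.** The noise level $\sigma$ is positive. The function $\lambda$ is odd and $\mathcal C^2$, with $\lambda'>0$ and $|\lambda|,|\lambda'|,|\lambda''|\le\Lambda$ for some $\Lambda\ge1$.

Put $\mathcal K=[\sigma^2,\sigma^2+\Lambda^2]$, $Q(x)=\sigma^2+|\lambda(x)|^2$, $Q_t=Q(X_t)$ and
$$V(q)=\sigma^2+E\lambda(\sqrt qZ)^2 .$$
The map $V$ is increasing.

**Assumption B.** The map $V$ has exactly three fixed points $q_-<q_0<q_+$, and $V'(q_\pm)<1$.

If $J$ were redrawn at every step, $Q_t$ would be a Markov chain whose steps obey Cramér's theorem with rate
$$I(q,q')=\sup_{\theta\in\mathbb R}\Big\{\theta(q'-\sigma^2)-\log Ee^{\theta\lambda(\sqrt qZ)^2}\Big\}.$$
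The *action* of a path $u_0,\dots,u_n$ in $\mathcal K$ is $\sum_{t<n}I(u_t,u_{t+1})$. Let $B_\pm$ be the infimum of the action over all paths from $q_\pm$ to $q_0$.

Since $\lambda^2$ is bounded and nonconstant,

$$I(q,q')\ge c\,(q'-V(q))^2,\qquad I(q,q')\le C\,(q'-V(q))^2\ \text{ if }|q'-V(q)|\le c.\tag{2}$$

A path from $q_\pm$ to $q_0$ must cross the midpoint against the drift, so $B_\pm>0$. Also $B_\pm\le C(q_\pm-q_0)^2$ when $q_\pm$ is close to $q_0$.

### 2.2 Main Results

Lemma 5 below provides a threshold $B_*>0$. It depends only on $\sigma$, $\Lambda$ and $\min_{q\in\mathcal K}\operatorname{Var}\big(\lambda(\sqrt qZ)^2\big)$, and it is locally uniform in these numbers.

**Theorem 1.** *Assume A and B. Fix $q_-<a<q_0<b<q_+$ and let $\tau=\min\{t\ge0:Q_t\ge b\}$. There are an integer $L$ and times $T_N=T_N(J)$ such that, with*
$$\mathcal W=\big\{x\in\mathbb R^N:\ P_x(Q_t\le a\text{ for all }t\le L)\ge\tfrac12\big\},$$
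*the following hold in probability over $J$.*

1. $\sup_{x\in\mathcal W}\sup_{u\ge0}\big|P_x(\tau>uT_N)-e^{-u}\big|\to0$.
2. $N^{-1}\log T_N\ge\min(B_-,B_*)-o(1)$.
3. *If $B_-<B_*$, then $N^{-1}\log T_N\to B_-$.*

*The mirror statement holds for downward escape from the well of $q_+$, with $B_+$ in place of $B_-$.*

*Remark.* The well $\mathcal W$ depends on $J$. W.h.p. it contains any given state with $Q(x)\le a$ chosen independently of $J$. Indeed, orthonormalize $\lambda(X_0),\lambda(X_1),\dots$ in turn. The images of the resulting vectors under $\sqrt NJ$ are independent standard Gaussian vectors. Then $X_{t+1}$ is a combination of these and $\xi_{t+1}$, with squared coefficients summing to $Q_t$. The uniform law of large numbers gives $Q_{t+1}=V(Q_t)+o(1)$.

The chain (1) satisfies Doeblin's condition, so it has a unique invariant law $\pi_J$.

**Theorem 2.** *Assume A and B, and let $X\sim\pi_J$. If $B_-<\min(B_+,B_*)$, then $\hat\mu(X)\to\gamma_{q_+}$ weakly in probability. If $B_+<\min(B_-,B_*)$, the limit is $\gamma_{q_-}$.*

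### 2.3 Examples of Shallow and Deep Wells

Let $\lambda_0$ satisfy Assumption A and put $V_0(q)=E\lambda_0(\sqrt qZ)^2$. Suppose that $\sup V_0'>\lambda_0'(0)^2$. One example is $\lambda_0(x)=\tanh(x-1)+\tanh(x+1)$, which has $\lambda_0'''(0)>0$.

**Corollary 3.** *Let $\lambda=g\lambda_0$, with $g$ larger than and sufficiently close to $g_c=(\sup V_0')^{-1/2}$. There are $\sigma_1<\sigma_c<\sigma_2$ such that Assumption B holds and $B_\pm<B_*$ for every $\sigma\in(\sigma_1,\sigma_2)$. In this interval, the limit of $\hat\mu(X)$ under $\pi_J$ is $\gamma_{q_-}$ for $\sigma<\sigma_c$ and $\gamma_{q_+}$ for $\sigma>\sigma_c$.*

*Proof.* The analytic function $V_0'$ tends to zero at infinity, so it has an isolated global maximum at some $q_c>0$. At $g=g_c$ and $\sigma^2=q_c-g_c^2V_0(q_c)>0$, the only fixed point of $V$ is $q_c$. For slightly larger $g$, the function $V(q)-q$ decreases, increases and decreases again near $q_c$. This gives an interval of $\sigma$ on which B holds, with all three fixed points near $q_c$. By (2), $B_\pm<B_*$ there, $B_-\to0$ as $\sigma\uparrow\sigma_2$, and $B_+\to0$ as $\sigma\downarrow\sigma_1$.

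By Theorem 2 it remains to show that $B_-$ strictly decreases with $\sigma$. The proof that $B_+$ strictly increases is symmetric. Let $u$ be a path from $q_-$ to $q_0$ for $\sigma$, and let $\tilde\sigma>\sigma$. Put $\tilde u_0=\tilde q_-$ and $\tilde u_{t+1}=\max(u_{t+1},\tilde V(\tilde u_t))$. Stop this path when it passes $\tilde q_0\le q_0$, and shorten its last step to end there.

We have $\tilde u_t\ge u_t$ before the last step, and $Ee^{\theta\lambda(\sqrt qZ)^2}$ increases with $q$ for $\theta\ge0$. So each new step either is free or costs at most $I(u_t,u_{t+1}-\tilde\sigma^2+\sigma^2)\le I(u_t,u_{t+1})$. By (2) and convexity, the step at which $u$ crosses the midpoint saves an amount bounded below independently of the path. ∎

**Lemma 4.** *Let $\lambda$ satisfy A with $\lambda'(0)<1/(100\Lambda)$. Suppose $E\lambda(\sqrt qZ)^2-q$ has exactly two positive zeros, both simple. For small $\sigma$, Assumption B holds and $B_-\le C\log(1/\sigma)$, whereas w.h.p. $N^{-1}\log T_N\ge c/\sigma^2$. Here $c,C$ do not depend on $\sigma$.*

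By Descartes' rule for Laplace transforms, the condition on zeros holds if $\lambda(x)-x$ changes sign exactly twice on $(0,\infty)$ and $E\lambda(\sqrt qZ)^2>q$ somewhere.

*Proof.* Assumption B follows by perturbation, with $q_0$ bounded away from zero. Take the path $u_{t+1}=\min(2u_t,q_0)$ from $q_-$. We have $u_{t+1}=V(u)$ for some $u\in[u_t,Cu_t]$. So each of the $O(\log(1/\sigma))$ steps costs at most $\mathcal R(\gamma_u\|\gamma_{u_t})\le C$.

Choose $\delta$ such that $|\lambda(x)|\le|x|/(100\Lambda)$ on $[-\delta,\delta]$. Let $w_t$ be the restriction of $\lambda(X_t)$ to the sites where $|X^j_t|>\delta$, and put $n_t=|X_t|+12|w_t|$. Suppose $n_t$ and $\sigma|\xi_{t+1}|$ are below a small constant. Then the supports of $w_t$ and $w_{t+1}$ are small, and by Lemma 11(a) below the corresponding block of $J$ has norm at most $1/(4\Lambda)$. Together with $\|J\|\le3$, this gives $n_{t+1}\le n_t/2+C\sigma|\xi_{t+1}|$. So escape from $0\in\mathcal W$ requires $\sigma|\xi_t|\ge c$ for some $t$, which has probability at most $e^{-cN/\sigma^2}$ per step. Apply Theorem 1(1). ∎

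## 3 Proof Outline

The proof has three parts. We (i) compute the probability of escape in bounded time from a start independent of $J$, (ii) show that no other start in the well has a lasting advantage or disadvantage, and (iii) iterate by the Markov property. We treat the lower well. The arguments for the upper well are the same. Write $P_-$ for the law of (1) started from $\gamma_{q_-}^{\otimes N}$.

### 3.1 Connectivity-Independent Initial Conditions

Take one or two replicas of $(X_0,\dots,X_n)$, with the same $J$, independent noises and independent starts of law $\gamma_q^{\otimes N}$, $q\in\mathcal K$. Index their $d$ vectors by $k$, and let $k^+$ be the next time in the same replica. For $\mu\in\mathcal P(\mathbb R^d)$ put $G=E_\mu[\lambda(x)\lambda(x)^{\mathsf T}]$. Define $\Sigma(\mu)$ by
$$\Sigma_{k^+l^+}=\sigma^2\delta_{kl}+G_{kl},$$
and by $\Sigma_{kl}=q\delta_{kl}$ if $k$ or $l$ is an initial time. After averaging over $J$, $\hat\mu$ satisfies a large deviation principle with good rate function $\mathcal R(\mu\|\gamma_{\Sigma(\mu)})$, as recalled in Section 4.1.

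The first key fact is that correlations, between times or between replicas, never lower a small cost.

**Lemma 5.** *There is $B_*>0$, independent of $n$, such that $\mathcal R(\mu\|\gamma_{\Sigma(\mu)})\le2B_*$ implies*
$$\mathcal R(\mu\|\gamma_{\Sigma(\mu)})\ge\sum_kI(\Sigma_{kk},\sigma^2+G_{kk}).$$

For $a'\in(q_-,q_0)$, let $B(a')>0$ be the infimum of the action from $q_-$ to $[a',\infty)$. By (2) and the convexity of $I(q,\cdot)$, $B(a')\to B_-$ as $a'\uparrow q_0$.

**Lemma 6.** *Fix $n$ and $\epsilon>0$. The following hold w.h.p.*

*(a) $P_-(Q_n\ge a')\le\exp\big(-N(\min(B(a'),B_*)-\epsilon)\big)$.*

*(b) If $u_0=q_-,u_1,\dots,u_{n+1}$ is a fixed path of action $A<B_*$, then*
$$P_-\big(|Q_t-u_{t+1}|\le\epsilon\text{ for all }t\le n\big)\ge e^{-N(A+\epsilon)}.$$

### 3.2 Connectivity-Dependent Initial Conditions

A *cloud* is an initial law $\mathcal N(m,vI)$ with $|m|\le3\Lambda$ and $v\in\mathcal K$. When $\|J\|\le3$, every point $x$ becomes the cloud $(J\lambda(x),\sigma^2)$ after one step. Put
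$$F_v(y)=E\lambda(y+\sqrt vZ),\qquad H_v(y)=\operatorname{Var}\lambda(y+\sqrt vZ),\qquad \vartheta=\frac{\Lambda^2}{\sigma^2+\Lambda^2}<1 .$$
The *mean dynamics* of a cloud, an analogue of the equations in [14], is

$$f_t=F_{v_t}(m_t),\qquad m_{t+1}=Jf_t,\qquad v_{t+1}=\sigma^2+\langle H_{v_t}(m_t),1\rangle.\tag{3}$$

This map is Lipschitz, uniformly in $N$, and sends $(0,v)$ to $(0,V(v))$. A cloud is *$\delta$-close to $q$ at time $n$* if $|m_n|+|v_n-q|\le\delta$.

The next four lemmas hold w.h.p., **simultaneously for all clouds**. All times in them are bounded independently of $N$.

**Lemma 7.** *(a) We have $|EX_t-m_t|=o(1)$. For all but $o(N)$ sites $j$, the law of $(X_t^j-m_t^j)_{t\le T}$ is within $o(1)$ of $\bigotimes_t\gamma_{v_t}$ in $d_W$.*

*(b) If $X'$ has $X'_0=X_0$ and independent noise, then $E\langle\lambda(X_t)-f_t,\lambda(X'_t)-f_t\rangle\le\Lambda^2\vartheta^t+o(1)$.*

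*(c) Part (a) remains true if one step is replaced by $X_{n+1}=cJ\lambda(X_n)+s\xi_{n+1}$, with fixed rational $c\in[0,1]$ and fixed $s>0$. That step of (3) becomes $(cJf_n,\ s^2+c^2\langle H_{v_n}(m_n),1\rangle)$.*

The next lemma excludes attractors that mean-field theory would miss.

**Lemma 8.** *For every $\delta>0$ there is $L$ such that*
$$\frac1L\sum_{t<L}\Big(|m_t|+\min_{q:V(q)=q}|v_t-q|\Big)\le\delta .$$

Near a stable fixed point the network forgets its past. We make no assumption on the Lyapunov exponent, so this cannot be proved by running two copies with the same noise.

**Lemma 9.** *Let $q\in\{q_-,q_+\}$ and $\epsilon>0$. There are $\delta,T$ with the following property. If two clouds are $\delta$-close to $q$ at times $n$ and $n'$, then*
$$|E\phi(X_{n+T})-E\phi(X'_{n'+T})|\le\epsilon$$
*for every $\phi$ that is 1-Lipschitz for $|\cdot|$.*

This improves to a comparison of exponentially small probabilities.

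**Lemma 10.** *Given $a'\in(q_-,q_0)$ and $\epsilon,K>0$, there are $\delta,t_0$ with the following property. For every measurable $f:\mathbb R^N\to[0,1]$ and every cloud that is $\delta$-close to $q_-$ at a time $n$,*
$$\sup_xE_x\big[f(X_{t_0});\,Q_1,\dots,Q_{t_0}\le a'\big]\le e^{-KN}+e^{\epsilon N}\max_{t\le n+2t_0}E_{\rm cloud}f(X_t).$$

### 3.3 Exponentially Long Times

*Proof of Theorem 1.* Put $\Pi(t)=P_-(\tau>t)$ and $T_N=\min\{t:\Pi(t)\le1/e\}$.

**Part 2.** Apply Lemma 10 to $f(x)=P_x(Q_1>a')$ and the cloud $(0,q_-)$. With Lemma 6(a), it gives

$$\sup_xP_x\big(Q_1,\dots,Q_{t_0}\le a'<Q_{t_0+1}\big)\le\exp\big(-N(\min(B(a'),B_*)-3\epsilon)\big).\tag{4}$$

By the Markov property, the same bound holds for this pattern at any later position. A first passage above $a'$ after time $t_0$ produces the pattern. Under $P_-$, passage by time $t_0$ has vanishing probability. Take a union bound, and let $\epsilon\downarrow0$ and $a'\uparrow q_0$. This proves Part 2.

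Now fix one $a'\in(a,q_0)$ and one small $\epsilon$, and let $L$ be the resulting $t_0$. By Gaussian concentration, $P_x(Q_t\le a'\text{ for all }t\le L)\to1$ uniformly on $\mathcal W$. So for some $c_1>0$,

$$P_-(\tau\le e^{c_1N})+\sup_{x\in\mathcal W}P_x(\tau\le e^{c_1N})\to0.\tag{5}$$

**Leaving from $q_0$ or $q_+$.** Fix $\ell$, and call $\ell$ consecutive times with $Q_t>b$ a *run*. We claim:

> $(\ast)$ Given $\epsilon>0$ there are $\delta,t_1$ such that a cloud $\delta$-close to $q_0$ or $q_+$ at time $n$ has a run before time $n+t_1$ with probability at least $e^{-\epsilon N}$.

Indeed, raise the noise variance of the next step by a small $\eta$. This changes the log-likelihood by at most $C\eta N$, with probability tending to one. Iterates of $V$ from $q_0+\eta$ or $q_++\eta$ converge to $q_+$. So if $\delta$ is small, Lemma 7(c) and concentration show that the modified chain has a run with probability tending to one.

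**Part 3.** Choose a path of action less than $B_-+\epsilon<B_*$ that goes from $q_-$ to $q_0$, steps slightly higher, and follows $V$ until it has taken $\ell$ values above $b$. Let $f(x)$ be the $P_x$-probability of a run within the length of this path.

Apply Lemma 6(b) to the path preceded by $t_0+1$ free steps at $q_-$. It shows that the left side in Lemma 10 is at least $e^{-N(B_-+2\epsilon)}$. By Lemma 8, the cloud of any point $x$ comes $\delta$-close to a fixed point within a bounded time. Use Lemma 10 if that fixed point is $q_-$, and $(\ast)$ otherwise. For some constant $t_2$ we get

$$\inf_xP_x(\text{a run occurs before }t_2)\ge e^{-N(B_-+4\epsilon)}.\tag{6}$$

Hence $T_N\le e^{N(B_-+5\epsilon)}$.

**Part 1.** Take any two points. By Lemma 8 with $\delta/4$, there is a common bounded time at which both clouds are $\delta$-close to fixed points.

Suppose both fixed points are $q_-$. By Lemma 9 and Kantorovich duality, for any prescribed $\eta$ the chains can be coupled to be within distance $\eta$ a bounded time later, with probability at least $1/2$. A maximal coupling of the next Gaussian step then merges them with probability at least $e^{-C\eta^2N}$. If one of the fixed points is not $q_-$, then $(\ast)$ applies.

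So in each round of bounded length, with probability at least $e^{-\epsilon N}$, the chains merge or one of them reaches $\{Q\ge b\}$. Take $2\epsilon<c_1$ and $R=\lceil e^{2\epsilon N}\rceil$. Draw the second point from $\gamma_{q_-}^{\otimes N}$ and use (5). Uniformly in $x$ and $s$,

$$|P_x(\tau>s)-\Pi(s)|\le P_x(\tau\le R)+o(1).\tag{7}$$

Integrating against the law of $X_t$ on $\{\tau>t\}$ gives
$$|\Pi(t+s)-\Pi(t)\Pi(s)|\le\Pi(t)-\Pi(t+R)+o(1).$$
Since $R=o(T_N)$, every subsequential limit of the monotone functions $u\mapsto\Pi(uT_N)$ is multiplicative at its continuity points. It is at least $1/e$ to the left of $1$ and at most $1/e$ to the right, so it equals $e^{-u}$. Now (5) and (7) give Part 1. ∎

*Proof of Theorem 2.* Suppose $B_-<\min(B_+,B_*)$. Take $\epsilon$ small and $b>q_0$ close to $q_0$. By the mirror image of (4), there is $t_0$ such that the pattern of $t_0$ values $Q_t\ge b$ followed by a value below $b$ has probability at most $e^{-N(B_-+6\epsilon)}$ at each position.

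Let $t=\lceil e^{N(B_-+5\epsilon)}\rceil$. With probability tending to one, uniformly in the start, this pattern does not occur by time $t$. By (6), a run of length $t_0+1$ does occur. Therefore $\pi_J(Q\ge b)\to1$.

By stationarity and Lemmas 7 and 8, $\hat\mu(X)$ is close to one of $\gamma_{q_-},\gamma_{q_0},\gamma_{q_+}$ with $\pi_J$-probability tending to one. Only the last is compatible with $Q\ge b$. ∎

## 4 Proofs

Section 4.1 collects standard tools. Section 4.2 proves Lemmas 5 and 6, Section 4.3 proves Lemmas 7 and 8, and Sections 4.4 and 4.5 prove Lemmas 9 and 10.

### 4.1 Preliminary Estimates

When $\|J\|\le3$, a path of bounded length is a Lipschitz function of its Gaussian inputs, uniformly in $N$. So its $|\cdot|$-Lipschitz functionals have Gaussian tails on the scale $N^{-1/2}$. We also use the following four facts.

**(F1)** Suppose two chains with noise $\sigma\xi_t$ have adapted drifts differing by $\delta_t$, with $\sum_t|\delta_t|^2\le D^2$. For any $[0,1]$-valued functional $g$, the two values of $(-N^{-1}\log Eg)^{1/2}$ differ by at most $D/(\sigma\sqrt2)$. Indeed, as in [22], Hölder's inequality gives $-\log E'g\le-p\log Eg+p'ND^2/(2\sigma^2)$ for conjugate exponents $p,p'$, and we optimize over $p$.

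**(F2)** Let $\mu'$ be a symmetric density on $\mathbb R^d$ with $-\nabla^2\log\mu'\succeq s^{-1}I$. Let $g$ be odd and $\Lambda$-Lipschitz, and put $h=\mathcal R(\mu\|\mu')$. Then
$$\big\|E_\mu g(x)g(x)^{\mathsf T}-E_{\mu'}g(x)g(x)^{\mathsf T}\big\|_F\le3\Lambda^2s(\sqrt h+h).$$
To see this, expand under an optimal coupling. Use $d_W(\mu,\mu')^2\le2sh$ [18] and the Poincaré bound $\|E_{\mu'}gg^{\mathsf T}\|\le\Lambda^2s$.

**(F3)** If $(x,y)$ is Gaussian with correlation $r$, then $|\operatorname{Cov}(g_1(x),g_2(y))|\le|r|(\operatorname{Var}g_1\operatorname{Var}g_2)^{1/2}$.

**(F4)** For every event $\mathcal A$, $\mu(\mathcal A)\log(1/\mu'(\mathcal A))\le\mathcal R(\mu\|\mu')+\log2$.

Fix a rational $d\times d$ matrix $(c_{kl})$. For $X\in(\mathbb R^N)^d$ put $u_k=\sum_lc_{kl}\lambda(X_l)$ and $\mathsf G(X)=(\langle u_k,u_l\rangle)_{k,l}$. For positive definite $S$ define
$$p_S(X)=\prod_j\varphi_S\big((X^j_k-(Ju_k)^j)_{k\le d}\big).$$
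This includes the densities of replicated and branching chains. It also includes weights of closed loops, which are not probability densities. Integrating out the rows of $J$ gives

$$\mathbb E\,p_S(X)=\prod_j\varphi_{S+\mathsf G(X)}(X^j).\tag{8}$$

Moreover,

$$\varphi_\Sigma\le e^{\eta d/2}\varphi_{\Sigma'}\quad\text{if }e^{-\eta}\Sigma'\preceq\Sigma\preceq\Sigma'.\tag{9}$$

So when $\hat\mu$ is near a given measure, (8) lies between two i.i.d. Gaussian densities, up to factors $e^{\pm\eta dN}$. Sanov's theorem gives the local large deviation bounds, and boundedness of $\mathsf G$ gives exponential tightness. This proves the principle quoted in Section 3.1. Such local freezing of the covariance is also the method of [13].

The next lemma is proved in the Appendix.

**Lemma 11.** *There are sets $\Omega_N\subset\{\|J\|\le3\}$, of probability tending to one, such that the following hold along every sequence $J\in\Omega_N$ with $N\to\infty$.*

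*(a) For each $k\ge1$, $\limsup\|J^k\|\le k+1$. For each $\epsilon>0$ there is $\delta>0$ such that, for large $N$, all submatrices of $J^k$ with at most $\delta N$ rows and columns have norm at most $\epsilon$.*

*(b) Let $S_N\to S\succ0$, and let $\nu_N$ be probability densities with $\nu_N\{\nu_N>e^{KN}p_{S_N}\}\to0$. Suppose $\mathsf G(X)\to\mathsf G$ in $\nu_N$-probability and $E_{\nu_N}\hat\mu\to\mu$ weakly. Then $\mathcal R(\mu\|\gamma_{S+\mathsf G})\le K$.*

To prove a statement uniformly over $\Omega_N$ and over clouds, we take an arbitrary sequence and pass freely to subsequences.

### 4.2 Large Deviations for Frozen Connectivity

*Proof of Lemma 5.* Write $h=\mathcal R(\mu\|\gamma_\Sigma)$, assumed small, and $q_k=\Sigma_{kk}$. Let $I+R$ be the correlation matrix of $\Sigma$, and put $r=\|R\|_F$. Define
$$\|A\|_*^2=\sum_{k\ne l}\frac{A_{kl}^2}{(\sigma^2+G_{kk})(\sigma^2+G_{ll})}.$$
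The definition of $\Sigma$ gives $r\le\|G\|_*$.

We first show that $r$ is small. Pinsker's inequality gives $|\sigma^2+G_{kk}-V(q_k)|\le C\sqrt h$. So by (F3), the matrix $G'=E_{\gamma_\Sigma}\lambda\lambda^{\mathsf T}$ satisfies $\|G'\|_*\le(\vartheta+C\sqrt h)r$. Since $\|\Sigma\|\le C(1+r)$, (F2) gives $\|G-G'\|_F\le C(1+r)\sqrt h$. Hence $r\le C\sqrt h$.

Let $\theta_k$ attain the supremum in $I(q_k,\sigma^2+G_{kk})$. Then $|\theta_k|\le C\sqrt h$. Tilt $\bigotimes_k\gamma_{q_k}$ and $\gamma_\Sigma$ by $\exp\sum_k\theta_k\lambda(x_k)^2$, and call the resulting laws $\mu^0$ and $\mu^1$. With $\mathcal L=d\gamma_\Sigma/d\bigotimes_k\gamma_{q_k}$, we have $\mu^1=\mathcal L\mu^0/\mu^0(\mathcal L)$ and

$$h=\sum_kI(q_k,\sigma^2+G_{kk})+\mathcal R(\mu\|\mu^1)-\log\mu^0(\mathcal L).\tag{10}$$

Put $z_k=x_k/\sqrt{q_k}$ and $A=I-(I+R)^{-1}$. Then $A=R-R^2+O(r^3)$ in trace norm, and $\mathcal L=\det(I+R)^{-1/2}e^{z^{\mathsf T}Az/2}$. Under $\mu^0$ the $z_k$ are independent, symmetric and uniformly sub-Gaussian, with variances $1+O(\sqrt h)$. Let $\Upsilon$ be $z^{\mathsf T}Az/2$ minus its mean. By the Hanson–Wright inequality [19], its sub-exponential norm is at most $C\|A\|_F\le Cr$.

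The determinant, the mean of $z^{\mathsf T}Az/2$ and half the variance of $\Upsilon$ contribute, in that order,
$$\log\mu^0(\mathcal L)=\tfrac14r^2-\tfrac12r^2+\tfrac14r^2+O(\sqrt h\,r^2)=O(\sqrt h\,r^2).$$

Also $d\mu^1/d\mu^0=1+\Upsilon+O(r^2)$ in $L^2(\mu^0)$. The functions $\lambda(x_k)\lambda(x_l)$, $k<l$, are orthogonal under $\mu^0$. By Bessel's inequality, the off-diagonal part of $G^1=E_{\mu^1}\lambda\lambda^{\mathsf T}$ is therefore
$$A_{kl}\,\mu^0(z_k\lambda(x_k))\,\mu^0(z_l\lambda(x_l)),$$
up to $O(r^2)$ in Frobenius norm. Since $\mu^0(\lambda(x_k)^2)=G_{kk}$, Cauchy–Schwarz gives $\|G^1\|_*\le(\vartheta+C\sqrt h)r$. But $\|G\|_*\ge r$, so $\|G-G^1\|_F\ge cr$.

For small $h$, $\mu^1$ is uniformly log-concave, and (F2) yields $\mathcal R(\mu\|\mu^1)\ge cr^2$. The last two terms of (10) thus sum to at least $(c-C\sqrt h)r^2\ge0$. ∎

*Proof of Lemma 6.* Part (a) follows from the averaged upper bound, Lemma 5 and Markov's inequality.

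For (b) we combine the second moment with concentration, as in [12]. Put $\mathcal Z=P_-(|Q_t-u_{t+1}|\le\eta\text{ for all }t\le n)$. Let $\mu$ be the product of the tilted laws that attain $I(u_t,u_{t+1})$. Since $\lambda$ is odd, $\Sigma(\mu)$ is diagonal, and $\mu$ has rate $A$. So $\mathbb E\mathcal Z\ge e^{-N(A+o(1))}$.

Lemma 5 for two replicas and the lower semicontinuity of $I$ give $\mathbb E\mathcal Z^2\le e^{-N(2A-\eta')}$, where $\eta'\to0$ with $\eta$. By the Paley–Zygmund inequality, $\mathcal Z\ge\mathbb E\mathcal Z/2$ with probability at least $e^{-2\eta'N}$.

By (F1), $(-N^{-1}\log\mathcal Z)^{1/2}$ is a $C_n$-Lipschitz function of $J$. Gaussian concentration in $J$ shows that w.h.p. it is at most $\sqrt A+C_n\sqrt{\eta'}$. Take $\eta$ small. ∎

### 4.3 The Mean Dynamics

*Proof of Lemma 7.* Let $\nu^j$ be the law of site $j$ in the system formed by $X_0$ and the two branches $X,X'$. After centering, these laws are uniformly sub-Gaussian, and their means are bounded in $|\cdot|$. So we may assume $N^{-1}\sum_j\delta_{\nu^j}\to\mathfrak M$.

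Take $2n$ independent replicas of this system. Their mean empirical measure tends to $\mu_n=\int\nu^{\otimes2n}\,\mathfrak M(d\nu)$. At site $j$, the density of the $2n$ initial values is at most $(1+2n/v)^{1/2}e^{(m^j)^2/2}$ times $\varphi_{vI+\mathbf{11}^{\mathsf T}}$. Hence Lemma 11(b) gives $\mathcal R(\mu_n\|\gamma_{\Sigma_n})=O(\log n)$.

Here $\Sigma_n$ has equal diagonal blocks and equal off-diagonal blocks. If $S$ is the diagonal noise covariance of one system, the difference of these blocks is

$$\Xi_{kl}=S_{kl}+\lim N^{-1}\sum_j\operatorname{Cov}(u_k^j,u_l^j).\tag{11}$$

Group the replicas in pairs. Under $\gamma_{\Sigma_n}$ the $n$ differences are i.i.d. with law $\gamma_{2\Xi}$. By (F4), their empirical measure also tends to $\gamma_{2\Xi}$ in $\mu_n$-probability. So for $\mathfrak M$-almost every $\nu$, the difference of two independent samples has law $\gamma_{2\Xi}$. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian. Thus $\nu$ is Gaussian with covariance $\Xi$.

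Now use (11) and $EX_{t+1}=JE\lambda(X_t)$ inductively. We get $EX_t=m_t+o(1)$ and $\Xi_{tt}=\lim v_t$. Entries between distinct times vanish, because they do when one time is $0$. By (F3), the correlation between the two branches shrinks by a factor $\vartheta$ at each step. This proves (a) and (b). The same argument proves (c). ∎

*Proof of Lemma 8.* Take a sequence of clouds. We may assume that each $v_t$ converges and that the empirical law of $(m_t^j)_{t\ge0}$ converges to the law of a sequence $(M_t)$. In the limit put
$$x_t=M_t+\sqrt{v_t}Z_t,\qquad \mathsf f_t=F_{v_t}(M_t),$$
with $Z_t$ i.i.d. standard normal and independent of $M$.

We show that $\|\mathsf f_t\|_2\to0$ and that $v_t$ tends to a fixed point. This suffices, because $\limsup_N|m_{t+1}|\le3\|\mathsf f_t\|_2$. Indeed, arguing by contradiction, there is then $L_0$ such that for large $N$ every cloud has an initial segment of length at most $L_0$ on which the average in the lemma is at most $\delta/2$. We then concatenate such segments.

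**Step 1: $(\mathsf f_t)$ is precompact in $L^2$.** Apply Lemma 11(b) to one replica. The entropy bound does not depend on the time horizon. So the law of $(x_t)_{t\ge1}$ is absolutely continuous with respect to the centered Gaussian law of covariance $v_t\delta_{ts}+E\mathsf f_{t-1}\mathsf f_{s-1}$.

Given $t_k\to\infty$, pass to a subsequence such that, for each $s\ge0$,
$$\mathsf f_{t_k-s}\rightharpoonup g_s,\qquad\|\mathsf f_{t_k-s}-g_s\|_2^2\to e_s,\qquad v_{t_k-s}\to\bar v_s .$$
Under the Gaussian law, $x_{t_k-s}$ converges weakly in $L^2$ to a variable $A_s$ of variance $\|g_{s+1}\|_2^2$. The remainder has limiting variance $\bar v_s+e_{s+1}$ and becomes independent of any fixed set of coordinates. So $x_{t_k-s}$ converges stably to $A_s+(\bar v_s+e_{s+1})^{1/2}Z$, with $Z$ independent.

Stable convergence survives an absolutely continuous change of law. By conditioning, it extends to the $\sigma$-field that includes $M$. Dividing characteristic functions by that of $\sqrt{v_t}Z_t$, we see that $M_{t_k-s}$ converges stably to $A_s+\sqrt{e_{s+1}}Z$.

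Put $\bar H_s=EH_{\bar v_s+e_{s+1}}(A_s)$. By (F3) and the law of total variance,
$$e_s=E\operatorname{Var}_ZF_{\bar v_s}(A_s+\sqrt{e_{s+1}}Z)\le\frac{e_{s+1}}{\bar v_s+e_{s+1}}\bar H_s,\qquad \bar v_{s-1}+e_s=\sigma^2+\bar H_s\quad(s\ge1).$$
So the ratios $r_s=e_s/(\bar v_{s-1}+e_s)\le1$ satisfy $r_s\le\vartheta r_{s+1}$. Hence every $e_s$ is zero.

**Step 2: closing a loop.** This step is in the spirit of counting metastable states by periodic paths [6]. Fix $\epsilon>0$. By Step 1, for every large $t$ there are arbitrarily large $\ell$ with $\|\mathsf f_{t+\ell}-\mathsf f_{t-1}\|_2<\epsilon$.

Return to finite $N$. Draw $X_0$ from the cloud $(m_t,v_t)$, and run $n$ branches $X^1,\dots,X^n$ of length $\ell$ from it. Put $u_0=n^{-1}\sum_i\lambda(X^i_\ell)$. For large $n$ and $\ell$, Lemma 7(b) and concentration give $|u_0-f_{t+\ell}|\le\epsilon$ with probability tending to one. On this event, $|Ju_0-m_t|\le6\epsilon$.

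In the joint density, replace the center $m_t$ of $X_0$ by $Ju_0$. This produces a loop weight $p_S$. With probability tending to one, it changes the density by a factor of at most $e^{C\epsilon N}$. Apply Lemma 11(b) and keep only the coordinate $X_0$:
$$\mathcal R\big(\operatorname{Law}(x_t)\,\|\,\gamma_{\bar q_t+O(\epsilon)}\big)\le C\epsilon,\qquad\bar q_t:=v_t+\|\mathsf f_{t-1}\|_2^2=\sigma^2+E\lambda(x_{t-1})^2 .$$

**Step 3.** The total variation distance from $\operatorname{Law}(x_t)$ to $\gamma_{\bar q_t}$ thus tends to zero, and $\bar q_{t+1}=V(\bar q_t)+o(1)$. Since $V$ is increasing, $\bar q_t$ cannot cross a non-fixed level infinitely often in both directions. So it converges to a fixed point.

Dividing characteristic functions again, $M_t$ is asymptotically centered Gaussian with variance $\|\mathsf f_{t-1}\|_2^2$. Since $\lambda$ is odd, (F3) gives $\|\mathsf f_t\|_2^2\le\vartheta\|\mathsf f_{t-1}\|_2^2+o(1)$. So $\|\mathsf f_t\|_2\to0$ and $v_t-\bar q_t\to0$. ∎

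### 4.4 The Jacobian Averaged over a Bridge

Fix $q\in\{q_-,q_+\}$, and put $\kappa=V'(q)\in(0,1)$ and $\rho=E\lambda'(\sqrt qZ)$. Gaussian integration by parts and Cauchy–Schwarz give $\rho^2\le1-\sigma^2/q$.

Let $E_{z,y}$ denote the *bridge*: the law of $(X_1,\dots,X_T)$ with $X_1=z+\sigma\xi_1$, conditioned on $X_{T+1}=y$. Write $\lambda_t=\lambda(X_t)$ and $D_t=\lambda'(X_t)$, the latter also viewed as a diagonal matrix. Put
$$\mathsf M=D_TJD_{T-1}\cdots JD_1,\qquad\mathfrak d=\min\big(1,d_W(\hat\mu(X),\gamma_q^{\otimes T})\big).$$
The matrix $\mathsf M$ may grow exponentially in $T$. We show that its bridge average is small. Decay of a related time-averaged response is an assumption of the cavity calculation in [7].

**Lemma 12.** *For every $\epsilon>0$ there are $T,k$ such that w.h.p.*
$$\|E_{z,y}\mathsf M\|\le\epsilon+kE_{z,y}\mathfrak d\qquad\text{for all }|z|,|y|\le3\Lambda+2\sigma .$$

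Given $|u|\le1$, set $Y_1=u$, $U_t=D_tY_t$ and $Y_{t+1}=JU_t$, so that $U_T=\mathsf Mu$. For a law $\nu$ on paths, write $\hat U=E_\nu U$. Let $\operatorname{Cov}(f,U)\in\mathbb R^N$ be the vector of sitewise covariances, and put
$$\Gamma_s(U)=\langle\operatorname{Cov}(\lambda_s,U),1\rangle,\qquad\zeta_s=X_{s+1}-J\lambda_s\qquad(1\le s\le T).$$
Let $\mathcal U=\{J^iU_t,J^i\lambda_t:0\le i\le T,\ 1\le t\le T\}$ and $\mathcal F=\{D_t,\lambda_s,D_t\lambda_s:s,t\le T\}$.

Call a sequence $(J,u,\nu)$, with $J\in\Omega_N$ and $N\to\infty$, *admissible* if the following hold.

- **(P1)** The density of $\nu$ is at most $e^{KN}$ times that of the chain with $X_1\sim\gamma_q^{\otimes N}$. Here $K=K(\lambda,\sigma)$ does not depend on $T$.
- **(P2)** $E_\nu\mathfrak d\to0$.
- **(P3)** The overlaps $\langle\lambda_t,\lambda_s\rangle$, within one sample of $\nu$ or between two independent samples, have vanishing variance.
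- **(P4)** For $U\in\mathcal U$ and $f\in\mathcal F$,
$$\Big|\operatorname{Cov}(f,JU)-\sigma^{-2}\sum_s\Gamma_s(U)\operatorname{Cov}(f,\zeta_s)\Big|\to0.$$

**Lemma 13.** *Every admissible sequence satisfies $\limsup|\hat U_T|\le Ce^{-cT}$.*

*Proof of Lemma 12, given Lemma 13.* Choose $T$ with $Ce^{-cT}<\epsilon/3$. Suppose the claim fails for every $k$. We construct an admissible sequence with $|\hat U_T|\ge\epsilon/3$.

Fix $k$. Let $\chi=(z,y,u,u')$ range over the product of the balls above, with $|u'|\le1$, and put $\Psi=\langle u',\mathsf Mu\rangle-k\mathfrak d$. For infinitely many $N$, the event that $J\in\Omega_N$ and $\sup_\chi E_{z,y}\Psi>\epsilon$ has probability at least some $p_k>0$.

**Selecting the worst bridge smoothly.** Take $\delta>0$ with $\delta(k+2(3\Lambda)^T)\le1$. Let $\nu_\chi$ be the bridge tilted by $e^{\delta N\Psi}$, and put $\Phi(J,\chi)=(\delta N)^{-1}\log E_{z,y}e^{\delta N\Psi}$. By convexity, $E_{z,y}\Psi\le\Phi\le E_{\nu_\chi}\Psi$.

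The density of $\nu_\chi$ relative to the unconditioned chain is at most $\exp(N\operatorname{poly}\|J\|)$. So each moment of $|X_t|$ under $\nu_\chi$ is bounded by a polynomial in $\|J\|$, uniformly in $N,k,\delta$.

Given $J$, draw $\chi$ with density proportional to $e^{\beta N\Phi}$. On $\Omega_N$, $\Phi$ is Lipschitz in $\chi$ for $|\cdot|$, uniformly in $N$. Shrinking the domain by a factor $\eta$ about a maximizer costs a factor $\eta^{4N}$ in volume. So for $\beta$ large, independently of $N$, we have $E[\Phi\mid J]\ge\sup_\chi\Phi-\epsilon/3$ on $\Omega_N$.

**Concentrating the overlaps.** We use the Gaussian observation device of [9, 10]. Let $\Theta(X)$ list the vectors $U\in\mathcal U$ and the constant vectors $\langle U,\lambda_s\rangle\mathbf 1$. Draw $X\sim\nu_\chi$ and $\omega$ uniform on $[0,N^{-1/2}]$. Observe $O=\sqrt\omega\,\Theta(X)+(\text{standard Gaussian noise})$, and let $\nu$ be the posterior law of $X$.

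The derivative in $\omega$ of $E\operatorname{tr}\operatorname{Cov}_\nu\Theta$ is $-E\|\operatorname{Cov}_\nu\Theta\|_F^2$, where $\operatorname{Cov}_\nu\Theta$ is the full covariance matrix. Averaging over $\omega$ gives
$$E\|\operatorname{Cov}_\nu\Theta\|_F^2=O(N^{3/2})=o(N^2).$$

Let $X^1,\dots,X^4$ be independent samples of $\nu$. Fix $U\in\mathcal U$ and put $\tilde U=U^1-U^2$. In the rest of this proof, $O(1)$ means that all moments are bounded in $N$. The covariance bound gives (P3), together with the following statements in probability:

$$\langle\lambda^1_s,\tilde U\rangle=\Gamma_s(U)+o(1),\qquad\langle\lambda_s^2,\tilde U\rangle=-\Gamma_s(U)+o(1),\qquad|\mathsf S\tilde U|=o(1).\tag{12}$$

The last holds for any matrix $\mathsf S$ with $\|\mathsf S\|_F=O(1)$ that is determined by $(J,\chi,\omega,O,X^3,X^4)$. Indeed, the conditional mean of $|\mathsf S\tilde U|^2$ is at most $2\|\mathsf S\|_F^2\|\operatorname{Cov}_\nu\Theta\|/N$.

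**Integrating by parts in $J$.** Let $\mathfrak p$ be the joint density of $(J,\chi,\omega,O,X^1,\dots,X^4)$. Holding all other variables fixed,
$$N^{-1}\nabla_J\log\mathfrak p=-J+\sum_{i=1}^4\Big(\frac1{\sigma^2N}\sum_s\zeta^i_s(\lambda_s^i)^{\mathsf T}+\delta\nabla_J\Psi^i\Big)+O(\sqrt\omega)+\mathsf S .$$
The term $O(\sqrt\omega)$, in Frobenius norm, comes from the likelihood of $O$. The matrix $\mathsf S$ collects the selection weight and all normalizing constants, so it does not depend on the four samples. It is a linear combination of Gibbs averages of gradients of the kinds displayed. Hence $\|\mathsf S\|_F=O(1)$, with constants depending on $\beta$ and $\delta$.

For $f\in\mathcal F$ put
$$h^{12}=f^1\Big(J\tilde U-\sigma^{-2}\sum_{i=1,2}\sum_s\langle\lambda^i_s,\tilde U\rangle\zeta^i_s\Big).$$
Define $h^{34}$ in the same way from $X^3,X^4$, and set $\mathsf h=f^1h^{34}$. Integration by parts gives
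$$E\Big[\big\langle\mathsf h,N^{-1}(\nabla_J\log\mathfrak p)\tilde U\big\rangle+N^{-2}\sum_{j,l}\frac{\partial(\mathsf h^j\tilde U^l)}{\partial J^{jl}}\Big]=0 .$$
The terms are as follows.

- The term $-J$ and the $\zeta^1,\zeta^2$ terms give $-E\langle h^{12},h^{34}\rangle=-E|E_\nu h^{12}|^2$.
- The $\zeta^3,\zeta^4$ and $\mathsf S$ terms vanish by (12). The $O(\sqrt\omega)$ term also vanishes.
- The $\Psi$ terms are at most $C_T\delta$, with $C_T$ independent of $k$ and $\beta$.
- Each occurrence of $J$ in $\tilde U$ has the form $AJw$, with $\|A\|,|w|=O(1)$. Its derivative contributes $N^{-2}w^{\mathsf T}A\mathsf h=O(1/N)$.
- The matrix with entries $N^{-1}\partial(h^{34})^j/\partial J^{jl}$ has Frobenius norm $O(1)$. Indeed, an occurrence $AJw$ gives entries $N^{-1}A^{jj}w^l$, and the scalar coefficients contribute $O(N^{-1/2})$. This matrix does not involve $X^1,X^2$, so its term vanishes by (12).

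Thus $\limsup E|E_\nu h^{12}|^2\le C_T\delta$. By (12), $E_\nu h^{12}$ is the vector in (P4), up to $o(1)$.

**Extracting a sequence.** On the event of failure, $E[E_\nu\Psi\mid J]\ge2\epsilon/3$ and $\Psi\le(3\Lambda)^T$. So the probability that $J\in\Omega_N$ and $E_\nu\Psi\ge\epsilon/3$ is bounded below, independently of $\delta,\beta,N$.

Choose $\delta$ small, then $\beta$, then $N$. We find such a realization for which the errors in (P3) and (P4) are at most $1/k$ and $\|O\|\le C_T\sqrt N$. It has $|\hat U_T|\ge\epsilon/3$ and $E_\nu\mathfrak d\le(3\Lambda)^T/k$. It also satisfies (P1): the two endpoints cost $e^{CN}$, the tilt costs at most $e^N$, and the observation costs $e^{o(N)}$. Letting $k\to\infty$ contradicts Lemma 13. ∎

*Proof of Lemma 13.* Constants do not depend on $T$. We omit terms that vanish as $N\to\infty$ with $T$ fixed.

**Step 1: two samples are at bounded entropy from independence.** Let $\mu$ be the limiting law of two independent samples of $\nu$, observed at a common uniform site. By (P1) and (P2), each marginal converges to $\gamma_q^{\otimes T}$ in $d_W$. Lemma 11(b) gives $\mathcal R(\mu\|\gamma_\Sigma)\le2K$, with $\Sigma=\Sigma(\mu)$.

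The diagonal blocks of $\Sigma$ are $qI$, so $\sigma^2I\preceq\Sigma\preceq2qI$. Its off-diagonal block is a shift of $\hat G=(\langle\hat\lambda_t,\hat\lambda_s\rangle)_{t,s}$. By (F2) and (F3), $\|\hat G\|_F\le\vartheta\|\hat G\|_F+C$. So $\|\Sigma-qI\|_F\le C$. Fact (F2) also gives $\|E_\mu xx^{\mathsf T}-\Sigma\|_F\le C$. With $\gamma=\gamma_q^{\otimes2T}$, it follows that

$$\mathcal R(\mu\|\gamma)=\mathcal R(\mu\|\gamma_\Sigma)+\mathcal R(\gamma_\Sigma\|\gamma)+\tfrac12\operatorname{tr}\big[(q^{-1}I-\Sigma^{-1})(E_\mu xx^{\mathsf T}-\Sigma)\big]\le C.\tag{13}$$

Let $\mathsf C=(\Gamma_s(\lambda_t))_{t,s}=(q-\sigma^2)I-\hat G$. We claim that $\mathsf C\succeq cI$. For a unit vector $\alpha\in\mathbb R^T$,
$$2\alpha^{\mathsf T}\mathsf C\alpha=E_\mu\big(\alpha\cdot(\lambda(x)-\lambda(x'))\big)^2 .$$
Under $\gamma$, the probability that the sum in parentheses lies in $[-\eta,\eta]$ tends to zero with $\eta$, uniformly in $\alpha$ and $T$. If $\max_s|\alpha_s|\le\sqrt\eta$, this follows from the Berry–Esseen theorem. Otherwise, condition on all terms but the largest, and use that $\lambda(\sqrt qZ)$ has no atoms. Now (13) and (F4) prove the claim.

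**Step 2: almost all times are good.** Put $\mathsf e_t=D_t-\rho$. Call $t$ *good* if $|\hat g|\le\epsilon$ for every $g$ of the form
$$\lambda_t,\qquad\mathsf e_t,\qquad\mathsf e_t\,(\alpha\cdot X),\qquad\mathsf e_t\,(\alpha\cdot\lambda),\qquad\text{with }\|\alpha\|=1 .$$
At most $C_\epsilon$ times are bad.

To see this, suppose $n$ times fail with functions $g_t$ of one type. These functions are orthogonal under $\gamma_q^{\otimes T}$, since $\mathsf e_t$ is even and centered. They also have bounded fourth moments. The average $\phi=n^{-1}\sum_tg_t(x)g_t(x')$ therefore satisfies
$$E_\gamma\phi^2\le C/n,\qquad E_\mu\phi\ge\epsilon^2,\qquad E_\mu\phi^2\le C .$$
So $\{\phi\ge\epsilon^2/2\}$ has $\mu$-probability at least $c\epsilon^4$ and $\gamma$-probability at most $C/(n\epsilon^4)$. By (13) and (F4), $n\le C_\epsilon$.

For good $t$, truncating $\alpha\cdot X$ at height $\epsilon^{-1/2}$ gives $|\hat{\mathsf e}_t\,(\alpha\cdot\hat X)|\le C\sqrt\epsilon$ for unit $\alpha$. The same holds with $\lambda$ in place of $X$. Hence

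$$|\operatorname{Cov}(\mathsf e_t,\alpha\cdot X)|+|\operatorname{Cov}(\mathsf e_t,\alpha\cdot\lambda)|\le C\sqrt\epsilon\,\|\alpha\|.\tag{14}$$

**Step 3: a closed recursion.** Define the seminorm
$$[U]=|\hat U|+\|\Gamma(U)\|\le C(E_\nu|U|^2)^{1/2}.$$
Applying (P4) to the $\lambda_t$ gives $\sigma^{-2}\operatorname{Cov}(f,\zeta_\cdot)=(\sigma^2I+\mathsf C)^{-1}\operatorname{Cov}(f,X_{\cdot+1})$. Substitute this back into (P4), recalling that $X_{T+1}$ is deterministic. For $g$ in the span of $1$ and $D_t$ we obtain

$$\big[\,g\big(JU-J\hat U-\alpha\cdot(X-\hat X)\big)\big]=0,\qquad\alpha_1=0,\quad\alpha_{s+1}=\big((\sigma^2I+\mathsf C)^{-1}\Gamma(U)\big)_s .\tag{15}$$

This extends to bounded linear combinations of elements of $\mathcal U$ and deterministic vectors. In particular, $[gJU]\le C[U]$ for bounded such $g$.

Let $U$ be a combination of $U_t$, $JU_{t-1}$ and a deterministic vector. Put $U^\natural=\hat U+(\mathsf C^{-1}\Gamma(U))\cdot(\lambda-\hat\lambda)$. Then $[U-U^\natural]=0$, so (15) gives $[J^i(U-U^\natural)]=0$ by induction. Step 1 gives $(E_\nu|U^\natural|^2)^{1/2}\le C[U]$. By Lemma 11(a),

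$$[J^iU]\le C(i+1)[U]\qquad(i<T).\tag{16}$$

**Step 4: one good step.** Put $a_t=[U_t]$ and $c_t=\Gamma_t(U_t)$. At all times, $a_t\le Ca_{t-1}$.

Suppose $t-1$ and $t$ are good. By (15) we may replace $Y_t$ by $\hat Y_t+\alpha\cdot(X-\hat X)$, where $|\hat Y_t|+\|\alpha\|\le Ca_{t-1}$. Write $\approx$ for equality up to $C\sqrt\epsilon\,a_{t-1}$.

Row $t-1$ of $\hat G$ has norm at most $C\epsilon$, and $\sigma^2I+\mathsf C=qI-\hat G$. So $q\alpha_t\approx c_{t-1}$. By (14), $E_\nu(\mathsf e_tY_t)\approx\hat{\mathsf e}_t\hat Y_t$. For unit $\beta\in\mathbb R^T$, goodness and (14) remove all terms containing a mean, and
$$\beta\cdot\Gamma(\mathsf e_tY_t)\approx E_{\gamma}\big[(\lambda'(x_t)-\rho)(\alpha\cdot x)(\beta\cdot\lambda(x))\big]=q(\kappa-\rho^2)\alpha_t\beta_t .$$
Here we used $E[x\lambda\lambda']=q\kappa$ and $E[x\lambda]=q\rho$. Similarly, $\Gamma_t(Y_t)\approx q\rho\alpha_t$.

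Let $\mathcal S_t=\{j:|\hat{\mathsf e}_t^j|>\sqrt\epsilon\}$, which has at most $2\epsilon N$ elements. Let $w_t$ be the deterministic vector $\mathbf 1_{\mathcal S_t}\hat{\mathsf e}_tJ\hat U_{t-1}$. We have shown that

$$U_t=\rho JU_{t-1}+w_t+W_t,\qquad[W_t]\le C|c_{t-1}|+C\sqrt\epsilon\,a_{t-1},\qquad c_t\approx\kappa c_{t-1}.\tag{17}$$

**Step 5: iteration.** Put $r=\max(\rho,\kappa)<1$, and suppose $t,\dots,t+\ell$ are good. In this paragraph we omit errors $\eta a_t$, where $\eta\to0$ as $\epsilon\to0$ with $\ell$ fixed. By (17), $|c_{t+i}|\le r^ia_t$ and $[W_{t+i}]\le Cr^ia_t$. Also
$$U_{t+n}=(\rho J)^nU_t+\sum_{i=1}^n(\rho J)^{n-i}W_{t+i}+\sum_{i=1}^n(\rho J)^{n-i}w_{t+i}.$$
By (16), the first two terms have seminorm at most $C(n+1)^2r^na_t$. The last term enters $w_{t+n+1}$ only through small submatrices of positive powers of $J$, which are negligible by Lemma 11(a). So $|w_{t+n+1}|\le C(n+1)^2r^na_t$. Substituting back gives $a_{t+\ell}\le C\ell^4r^\ell a_t$.

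Choose $\ell$, and then $\epsilon$, so that $a_{t+\ell}\le a_t/2$ with the errors included. Split $[1,T]$ into stretches of length $\ell$. At most $2C_\epsilon$ of them contain a bad time, and each of those costs a factor of at most $C^\ell$. ∎

### 4.5 Loss of Memory within a Well

*Proof of Lemma 9.* Take $T,k$ from Lemma 12. Let $X^\circ\sim\gamma_q^{\otimes N}$ be independent of the chain. For $\alpha\in[0,\pi/2]$, restart the chain from
$$x^\alpha=\cos\alpha\,X_{n+1}+\sin\alpha\,X^\circ,$$
and let $y$ be its position $T+1$ steps later.

This is a modification of the kind in Lemma 7(c). If $\cos\alpha$ is rational, the $T$ intermediate states therefore have $E\mathfrak d\le C_T\delta+o(1)$. Since $E\mathfrak d$ is Lipschitz in $\alpha$, uniformly in $N$, this holds for all $\alpha$.

We may assume that $\phi$ is smooth, so that $|N\nabla\phi|\le1$. Given $X_{n+1}$, $X^\circ$ and $y$, the intermediate states form a bridge with $z=J\lambda(x^\alpha)$. Hence
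$$\frac d{d\alpha}E\phi(y)=E\big\langle N\nabla\phi(y),\ J\,(E_{z,y}\mathsf M)\,J\big(\lambda'(x^\alpha)\,\partial_\alpha x^\alpha\big)\big\rangle .$$
We have $E|\partial_\alpha x^\alpha|^2\le C$, and $|y|\le3\Lambda+2\sigma$ with probability tending to one. By Lemma 12 and Cauchy–Schwarz, the derivative is at most $C(\epsilon+k\sqrt{C_T\delta})+o(1)$ in absolute value.

At $\alpha=\pi/2$, the law of $y$ does not depend on the cloud or on $n$. Integrate in $\alpha$, take $\delta$ small, and rename $\epsilon$ and $T$. ∎

*Proof of Lemma 10.* For $t\ge1$ put
$$g_t(x)=E_x[f(X_t);\,Q_1,\dots,Q_t\le a'],\qquad\psi_t=\min\big(\sqrt K+1,\ (-N^{-1}\log g_t)^{1/2}\big).$$
By (F1) applied to the first step, $\psi_t$ is $C$-Lipschitz, uniformly in $t$ and $f$. The numbers $\underline\psi_t=\inf_x\psi_t(x)$ are nondecreasing.

Take $\epsilon'$ small, and take $\delta,T$ from Lemma 9 for $\epsilon'$, with $\delta$ also small compared with $q_0-a'$. Take $L$ from Lemma 8, and put $L'=L+T+1$. Finally take $\eta$ small, and $t_0\ge T$ so large that some $s\le t_0-L'$ must satisfy $\underline\psi_{s+L'}\le\underline\psi_s+\eta$. We may assume $\underline\psi_{t_0}<\sqrt K$, since otherwise there is nothing to prove.

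Choose $x$ with $\psi_{s+L'}(x)\le\underline\psi_s+2\eta$. Tilt the first $L'$ steps from $x$ by the density
$$\frac{\mathbf 1\{Q_1,\dots,Q_{L'}\le a'\}\,g_s(X_{L'})}{g_{s+L'}(x)}\le e^{C_K\eta N}.$$
Let $1\le i\le L'$. Under the tilted law, $Q_i\le a'$. By the Markov property, $g_{s+L'-i}(X_i)\ge e^{-\eta N}g_{s+L'}(x)$ with tilted probability at least $1-e^{-\eta N}$. So both events have $P_x$-probability at least $e^{-C_K\eta N}/2$. For small $\eta$, Gaussian concentration gives
$$E_xQ_i\le a'+\delta,\qquad E_x\psi_{s+L'-i}(X_i)\le\underline\psi_{t_0}+\epsilon'.$$

By Lemma 8, the cloud of $x$ is $\delta$-close to a fixed point at some time $n'<L$. By Lemma 7 and the first inequality, that fixed point is $q_-$. Take $i=1+n'+T$ and $t=s+L'-i\le t_0$. Lemma 9 transfers the second inequality to the cloud in the statement:
$$E_{\rm cloud}\psi_t(X_{n+T})\le\underline\psi_{t_0}+C\epsilon'.$$
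By concentration once more,
$$E_{\rm cloud}f(X_{n+T+t})\ge\tfrac12\exp\big(-N(\underline\psi_{t_0}+C\epsilon')^2\big).$$
For small $\epsilon'$, this is at least $e^{-\epsilon N}\sup_xg_{t_0}(x)$. ∎

## Appendix: Properties of a Typical Connectivity

*Proof of Lemma 11.* We give countably many events, each holding w.h.p. The set $\Omega_N$ is the intersection of the first $n_N$ of them, with $n_N\to\infty$ slowly.

(a) The bound $\limsup\|J^k\|\le k+1$ is the theorem of Bai and Yin [2].

Fix Euclidean unit vectors $u,u'$. Orthonormalizing $u',Ju',\dots,J^{k-1}u'$ writes $J^ku'$ as $N^{-1/2}\sum_{i\le k}c_iG_i$. Here the $G_i$ are independent standard Gaussian vectors and $\|c\|\le\|J\|^{k-1}$. So $u^{\mathsf T}J^ku'\to0$ in probability, uniformly in $u,u'$.

This function of $J$ is $k3^{k-1}$-Lipschitz on $\{\|J\|\le3\}$. Gaussian concentration for a Lipschitz extension gives
$$\mathbb P\big(\|J\|\le3,\ |u^{\mathsf T}J^ku'|>\epsilon/2\big)\le e^{-c_k\epsilon^2N}.$$
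Take a union bound over pairs of supports of size $\delta N$ and over $1/4$-nets of their unit spheres. There are $e^{O(\delta\log(1/\delta))N}$ terms, so the claim follows for small $\delta$.

(b) Take $(c_{kl}),S',\Sigma',\eta$ rational. Take $g$ in a countable family of bounded continuous functions that suffices in the Donsker–Varadhan formula. By (8), (9) and Markov's inequality, with probability at least $1-1/N$,
$$\int p_{S'}(X)\,\mathbf 1\{e^{-\eta}\Sigma'\preceq S'+\mathsf G(X)\preceq\Sigma'\}\,e^{N\hat\mu(g)}\,dX\le N\big(e^{\eta d/2}\gamma_{\Sigma'}(e^g)\big)^N .$$

Given the data in (b), choose $S'$ slightly larger than $S$, and $\Sigma'$ slightly larger than $S'+\mathsf G$. By (9) and Markov's inequality,
$$\hat\mu(g)\le K+\log\gamma_{\Sigma'}(e^g)+2\eta d$$
with $\nu_N$-probability tending to one. Take expectations, let $\eta\to0$, and take the supremum over $g$. ∎

## References

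1. M. Arnese and K. Hu. Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics. arXiv:2604.05234, 2026.
2. Z. D. Bai and Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73, 1986.
3. G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields* 102, 1995.
4. G. Ben Arous and A. Jagannath. Spectral gap estimates in mean field spin glasses. *Comm. Math. Phys.* 361, 2018.
5. A. Bianchi, A. Bovier and D. Ioffe. Sharp asymptotics for metastability in the random field Curie–Weiss model. *Electron. J. Probab.* 14, 2009.
6. G. Biroli and J. Kurchan. Metastable states in glassy systems. *Phys. Rev. E* 64, 2001.
7. D. G. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489, 2026.
8. A. Dembo and E. Subag. Dynamics for spherical spin glasses: disorder dependent initial conditions. *J. Stat. Phys.* 181, 2020.
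9. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.
10. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.
11. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
12. A. M. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
13. J. MacLaurin, M. Silverstein and P. Vilanova. Population level activity in large random neural networks. arXiv preprint, January 2024.
14. M. Mézard and J. Sakellariou. Exact mean-field inference in asymmetric kinetic Ising systems. *J. Stat. Mech.*, 2011.
15. L. Molgedey, J. Schuchhardt and H. G. Schuster. Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.* 69, 1992.
16. O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Related Fields* 123, 2002.
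17. E. Olivieri and M. E. Vares. *Large Deviations and Metastability*. Cambridge University Press, 2005.
18. F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
19. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
20. H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 1988.
21. A. van Meegen, T. Kühn and M. Helias. Large-deviation approach to random recurrent neuronal networks: parameter inference and fluctuation-induced transitions. *Phys. Rev. Lett.* 127, 2021.
22. F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.
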